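# Stratifying a Theory from Default Rules: Tight Monotone and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuželka, Davis and Schockaert gave an exact algorithm for ranking $n$ formulas so that the resulting possibilistic logic theory entails a given set of defaults and none of a given set of non-defaults. Their time bound contains a term $4^n$. We show that the base can be lowered to 3, and that it can be lowered no further in two senses. Unconditionally, every monotone circuit that solves the problem from the answers to the algorithm's SAT queries needs $(3-\varepsilon)^n$ gates, already for polynomially many examples. For unrestricted algorithms, base $3-\varepsilon$ would give base $2-\delta$ for satisfiability of CNF formulas of unbounded width. Both results hold for one explicit Horn theory, made of $n-3$ atoms and three rules. The non-defaults are responsible. Without them base 2 suffices, whereas a single one restores both lower bounds if defaults may contain arbitrary formulas.

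## 1 Introduction

Rules such as "birds typically fly" are often easier to elicit than the priorities needed to resolve conflicts between them. Kuželka, Davis and Schockaert [2016] proposed to learn these priorities from examples. In their parameter learning problem, we receive a theory $\mathcal T$ of $n$ formulas and a sample $\mathcal S$ of defaults labelled positive or negative. We must arrange $\mathcal T$ into levels so that possibilistic inference reproduces the labels.

They proved that deciding whether this is possible is $\Sigma_2^P$-complete. They also gave an exact algorithm (Theorem 3 of the arXiv version) which takes time $O((4^n+2^{n+v})|\mathcal S|)$ for $v$ propositional variables and makes $O(2^n|\mathcal S|)$ SAT queries. The algorithm has only $2^n$ states, and many dynamic programs over subsets can be made to run in time close to their number of states. One might therefore expect base 2, at least for Horn theories, where the queries are easy.

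In this paper we give two lower bounds with base 3. Our contributions are the following. First, we note that base 3 is attainable, even for noisy samples (Theorem 1). Second, we prove that base 3 is optimal among procedures which combine the answers to the queries by conjunctions and disjunctions, as the recurrence behind the original algorithm does (Theorem 2). This needs no complexity assumption. Third, we show that any algorithm with a smaller base would beat exhaustive search by an exponential factor for CNF formulas of unbounded width (Theorem 3). Both lower bounds concern a fixed Horn theory, and defaults in the format accepted by the heuristic learner of Kuželka et al.

Finally, we examine what makes a sample hard. We also show that the worst-case number of queries, for deterministic algorithms which see the formulas only through these queries, can be reduced by a factor $\Theta(\sqrt n)$ and no more.

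## 2 Related work

The Z-ranking builds a stratification from a consistent set of defaults [Pearl, 1990; Benferhat et al., 1997], and Booth and Paris [1998] incorporated non-defaults. In those works the formulas to be ranked are not prescribed independently of the sample. Persia and Ozaki [2020] study the learnability of possibilistic theories with queries. For the problem considered here, we know of no improvement on the algorithm of Kuželka et al., and of no lower bound on its base. The closest work in non-monotonic reasoning is that of Lagerkvist et al. [2025] on abduction. They lower a $3^n$ baseline to $2^n$ and derive lower bounds from the exponential time hypothesis (ETH) and its strong form (SETH).

We use neither hypothesis. Subexponential algorithms for $k$-SAT with fixed $k$ were announced in 2026, contradicting both; see [MIT Hardness Group et al., 2026]. Theorem 3 instead starts from CNF formulas with $N$ variables and $M$ clauses of unrestricted width, for which we know of no $(2-\delta)^N M^{O(1)}$ algorithm. Theorem 2 would be unaffected if one were found.

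Our proofs use several known ideas. Grouping Boolean variables to obtain a non-binary base is standard [Lokshtanov et al., 2011; Lampis, 2018]. Cygan et al. [2012] use blocks of prescribed weight to make constraints monotone, and the link between satisfiability and orthogonal vectors is due to Williams [2005]. Lemma 4 applies the approximation method of Razborov [1985], in the two-sided form of Berg and Ulfberg [1999] and Jukna [1999], to the monotone constraint satisfaction function of Göös and Pitassi [2014]. Exponential bounds for such functions were proved by Fleming et al. [2017] and by Hrubeš and Pudlák [2017]. We give a full proof because we need an almost optimal exponent. The main new ingredient is Lemma 3, which makes each formula of a theory carry almost $\log_2 3$ bits of an arbitrary constraint problem.

## 3 Background

Logarithms are binary, and $O^*$ hides factors polynomial in the input length. We write $v$ for the number of variables in the whole instance.

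### 3.1 Possibilistic logic

A *stratification* of $\mathcal T$ divides it into ordered levels. Its *cuts* are the sets
$$\emptyset=X_0\subset X_1\subset\dots\subset X_k=\mathcal T,$$
where $X_i$ is the union of the $i$ most certain levels. It *covers* a default $\alpha\mathrel{|\!\sim}\beta$ if the largest cut consistent with $\alpha$ entails $\beta$ together with $\alpha$. We assume that antecedents are satisfiable, since otherwise the stratification plays no role.

This definition ranks the evidence $\alpha$ above all of $\mathcal T$. If the top level has the same weight as the evidence, a conflict between them discards $\alpha$ as well. Our lower bounds hold under either convention, because in each default we construct, either $\alpha\not\models\beta$ or $\alpha$ is consistent with $\mathcal T$.

A sample $\mathcal S$ consists of multisets $\mathcal S^+$ and $\mathcal S^-$ of positive and negative examples. A stratification is *separating* if it covers every member of $\mathcal S^+$ and no member of $\mathcal S^-$. The instance is *separable* if such a stratification exists. We call a default *clausal* if $\alpha$ is a conjunction of literals and $\beta$ is a clause.

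Say that $X\subseteq\mathcal T$ *supports* $\alpha\mathrel{|\!\sim}\beta$ if $X\cup\{\alpha\}$ is consistent and entails $\beta$. If any cut supports a default, then so does the largest cut consistent with $\alpha$. Hence **a default is covered if and only if some cut supports it.**

### 3.2 Monotone procedures

For $X\subseteq\mathcal T$ and an example $e=(\alpha\mathrel{|\!\sim}\beta)$, define the bits
$$\mathrm{con}(X,e)=[X\cup\{\alpha\}\text{ is consistent}],\qquad \mathrm{ent}(X,e)=[X\cup\{\alpha\}\models\beta].$$
These are the SAT queries made by the algorithm of Kuželka et al. Together they form the *answer table* of the instance.

**Definition 1 (Monotone procedure).** Fix $n$, $|\mathcal S^+|$ and $|\mathcal S^-|$. A *monotone procedure* is a circuit of binary AND and OR gates, with constants allowed. Its inputs are the table entries of the positive examples and the negated table entries of the negative examples. It is *correct* on an instance if its output says whether the instance is separable.

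The table is supplied free of charge, and intermediate results can be reused. The model does not allow further negations, subtraction or branching on the data.

## 4 The Cost of Parameter Learning

### 4.1 Upper Bound

The recurrence below is essentially that of Kuželka et al. The gain from $4^n$ to $3^n$ comes simply from counting only nested pairs of sets.

**Theorem 1.** *There is a monotone procedure with $O(3^n|\mathcal S|)$ gates which is correct on all instances of the given sizes. A stratification with minimum training error can be found in time $O^*(3^n+2^v)$. If $\mathcal S^-=\emptyset$, these bounds improve to $O(n2^n|\mathcal S|)$ and $O^*(2^n+2^v)$.*

*Proof.* Along a chain of cuts, con can only decrease and ent can only increase. So $e$ is covered exactly when $\mathrm{ent}(\mathcal T,e)$ holds and $\mathrm{ent}(X,e)\vee\mathrm{con}(Y,e)$ holds for all consecutive cuts $X\subset Y$. Let
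$$\mathrm{adm}(Y)=\bigwedge_{e\in\mathcal S^-}\big(\neg\mathrm{con}(Y,e)\vee\neg\mathrm{ent}(Y,e)\big).$$
Put $\mathrm{sep}(\emptyset)=\mathrm{adm}(\emptyset)$ and, for $Y\ne\emptyset$,
$$\mathrm{sep}(Y)=\mathrm{adm}(Y)\wedge\bigvee_{X\subsetneq Y}\Big(\mathrm{sep}(X)\wedge\bigwedge_{e\in\mathcal S^+}\big(\mathrm{ent}(X,e)\vee\mathrm{con}(Y,e)\big)\Big).\tag{1}$$
The instance is separable if and only if $\mathrm{sep}(\mathcal T)\wedge\bigwedge_{e\in\mathcal S^+}\mathrm{ent}(\mathcal T,e)$ holds. There are $3^n$ pairs $X\subseteq Y$, which gives the gate count.

To compute the table, consider each example and each $\gamma\in\{\alpha,\alpha\wedge\neg\beta\}$. For every model of $\gamma$, mark the set of formulas of $\mathcal T$ which it satisfies. Then propagate the marks to subsets, one element at a time. The marked sets are those consistent with $\gamma$. This takes time $O^*(2^v+2^n)$.

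To minimize the error, give each arc $X\subsetneq Y$ a cost: the number of examples with $\mathrm{con}(X,e)=1$ and $\mathrm{con}(Y,e)=0$ whose label disagrees with $\mathrm{ent}(X,e)$. Examples with $\mathrm{con}(\mathcal T,e)=1$ are classified identically by all stratifications. Every other example is decided on exactly one arc of a chain. A shortest path from $\emptyset$ to $\mathcal T$ is therefore optimal.

Adding cuts never uncovers a default. So if $\mathcal S^-=\emptyset$, we only need the arcs with $|Y\setminus X|=1$. ∎

**Example 1.** Negative examples can force ties. Let $\mathcal T=\{a,b\}$ and $\mathcal S^-=\{\neg a\mathrel{|\!\sim}b,\ \neg b\mathrel{|\!\sim}a\}$. Each of $\{a\}$ and $\{b\}$ supports a negative example, so $a$ and $b$ must share a level.

### 4.2 An Unconditional Lower Bound for Monotone Procedures

Let $\mathcal X$ be a set of $n-4$ atoms, divided as evenly as possible into two *sides* $\mathcal X_1$ and $\mathcal X_2$. With four further atoms $t,y_1,y_2,y_3$, define
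$$\mathcal H=\Big\{\bigwedge\mathcal X_1\to y_1,\quad \bigwedge\mathcal X_2\to y_2,\quad y_1\wedge y_2\to y_3\Big\},\qquad \mathcal T_n=\mathcal X\cup\{t\}\cup\mathcal H .$$
This theory has $n$ formulas and $n$ variables. For clausal defaults, each entry of its answer table can be computed by unit propagation.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. For all sufficiently large $n$ there are $p,p'\le n^c$ such that every monotone procedure which is correct for $\mathcal T_n$ on all samples of $p$ positive and $p'$ negative clausal defaults has at least $(3-\varepsilon)^n$ gates.*

The proof takes four lemmas. The first two use negative examples to fix the shape of a stratification. The third uses positive examples to impose arbitrary constraints on it. The fourth bounds the monotone complexity of solving such constraints.

Every $Z\subseteq\mathcal T_n$ is a definite Horn theory. Hence, for sets of atoms $U,W,M$,

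> $(*)$ $Z$ supports $\bigwedge U\wedge\bigwedge_{w\in W}\neg w\mathrel{|\!\sim}\bigvee M$ if and only if the least model of $Z\cup U$ avoids $W$ and meets $M$.

Indeed, if the least model meets $W$, then $Z$ is inconsistent with the antecedent. Otherwise it is also the least model of $Z$ together with the antecedent.

Call $Z$ *regular* if $Z\cap\mathcal X\neq\emptyset$ implies $t\in Z$, and $t\in Z$ implies $\mathcal H\subseteq Z$.

**Lemma 1.** *There is a set $\mathcal N_1$ of four clausal defaults such that $Z\subseteq\mathcal T_n$ supports none of them if and only if $Z$ is regular.*

*Proof.* Take $\neg t\mathrel{|\!\sim}\bigvee\mathcal X$ and, for each $h\in\mathcal H$, the default $\mathrm{body}(h)\wedge\neg\mathrm{head}(h)\mathrel{|\!\sim}t$. By $(*)$, the first is supported exactly when $Z$ meets $\mathcal X$ and $t\notin Z$. The default for $h$ is supported exactly when $t\in Z$ and $h\notin Z$. ∎

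Now fix an integer $r\ge2$ and set
$$b=3r-1,\qquad (m_0,m_1,m_2,m_3)=(0,r,2r,b),\qquad J=2\Big\lfloor\frac{n-4}{2b}\Big\rfloor .$$
Assume that $J\ge2$. Choose $J$ disjoint *blocks* of $b$ atoms, with $J/2$ blocks on each side. Call $Z$ *balanced* if, for some $k\in\{0,1,2,3\}$, it contains exactly $m_k$ atoms of every block.

**Lemma 2.** *For fixed $r$, there is a set $\mathcal N_2$ of $O(n^2)$ clausal defaults such that a regular set $Z$ supports none of them if and only if it is balanced.*

*Proof.* Consider every $k\in\{0,1,2\}$, every $i\in\{1,2\}$, and all blocks $K\subseteq\mathcal X_i$ and $K'\subseteq\mathcal X_{3-i}$. For all $A\subseteq K$ with $|A|=m_k+1$ and $W\subseteq K'$ with $|W|=b-m_{k+1}+1$, include
$$\bigwedge(\mathcal X_i\setminus A)\wedge\bigwedge_{w\in W}\neg w\ \mathrel{|\!\sim}\ y_i .$$
A regular set containing $A$ also contains $\mathcal H$. So by $(*)$, $Z$ supports this default exactly when $A\subseteq Z$ and $W\cap Z=\emptyset$. Thus $Z$ supports no member of $\mathcal N_2$ if and only if
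$$|Z\cap K|>m_k\ \Longrightarrow\ |Z\cap K'|\ge m_{k+1}\tag{2}$$
for all $k\in\{0,1,2\}$ and all blocks $K,K'$ on opposite sides.

Balanced sets satisfy (2). Conversely, assume (2) and let $K$ maximize $|Z\cap K|$. If the maximum is 0, then $Z$ is balanced. Otherwise $m_k<|Z\cap K|\le m_{k+1}$ for some $k$. By (2), $Z$ has at least $m_{k+1}$ atoms in every block opposite to $K$. A second application gives the same for every block on the side of $K$. By maximality, all these numbers equal $m_{k+1}$. ∎

A *pattern* on a block $K$ is a pair $A\subset B\subset K$ with $|A|=r$ and $|B|=2r$. The number of patterns is
$$D=\frac{b!}{r!\,r!\,(r-1)!}.$$
This is the largest of at most $(b+1)^2$ trinomial coefficients with sum $3^b$. Therefore
$$\frac{3^b}{(b+1)^2}\le D\le 3^b,\qquad\text{so}\qquad D^{1/b}\to3\ \text{ as } r\to\infty.\tag{3}$$

We regard the blocks as $J$ variables, each with $D$ possible values. A *nogood* is an assignment to a non-empty set of these variables. A *solution* of a list of nogoods is an assignment to all the variables which extends none of them.

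**Lemma 3.** *For every nogood $\sigma$ one can compute, in polynomial time, a clausal default $e_\sigma$ such that the following holds. A list $\Phi$ of nogoods has a solution if and only if $\mathcal T_n$ has a separating stratification for*
$$\mathcal S^+=\{e_\sigma:\sigma\in\Phi\},\qquad \mathcal S^-=\mathcal N_1\cup\mathcal N_2 .$$
*In that case three levels suffice.*

*Proof.* Let $A_\sigma$ and $B_\sigma$ be the unions of the first and second components of the patterns in $\sigma$. Define
$$e_\sigma=\Big(\bigwedge(\mathcal X\setminus B_\sigma)\wedge\neg y_3\ \mathrel{|\!\sim}\ \bigvee(B_\sigma\setminus A_\sigma)\Big).$$
By $(*)$, a regular set $Z$ supports $e_\sigma$ exactly when
$$B_\sigma\not\subseteq Z\quad\text{and}\quad Z\cap(B_\sigma\setminus A_\sigma)\ne\emptyset.\tag{4}$$
This depends only on the *trace* of $Z$, by which we mean its intersection with the union of the blocks.

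Assignments $\omega$ to all the variables correspond bijectively to pairs of traces $P\subset Q$ having $r$ and $2r$ atoms in every block, respectively. We claim that
$$\text{neither $P$ nor $Q$ satisfies (4)}\iff\omega\text{ extends }\sigma.\tag{5}$$
The set $P$ never contains $B_\sigma$, as it has only $r$ atoms per block. The set $Q$ always meets $B_\sigma\setminus A_\sigma$, as it omits only $r-1$ atoms per block. So the left side of (5) says that $P$ avoids $B_\sigma\setminus A_\sigma$ and $Q$ contains $B_\sigma$. This holds if $\omega$ extends $\sigma$. Conversely, suppose it holds, and let $\sigma$ give the pattern $(A,B)$ to a block $K$. Then $Q\cap K=B$ by cardinality. Since $P\subset Q$, we get $P\cap K\subseteq A$, and hence $P\cap K=A$. This proves (5).

Given a solution $(P,Q)$, take the cuts
$$\emptyset\ \subset\ P\cup\{t\}\cup\mathcal H\ \subset\ Q\cup\{t\}\cup\mathcal H\ \subset\ \mathcal T_n .$$
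They are regular and balanced, so no negative example is covered. By (5), every positive example is covered.

Conversely, take any separating stratification. By Lemmas 1 and 2, its cuts are regular and balanced. Their traces are nested, so there is at most one trace with $m_k$ atoms per block for each $k$. Let $P$ and $Q$ be the traces for $k=1$ and $k=2$. If either is missing, insert a set with the required block sizes into the chain of traces. For each $\sigma\in\Phi$, some trace satisfies (4). It cannot be the empty or the full trace, so it is $P$ or $Q$. By (5), $(P,Q)$ is a solution. ∎

For a list $\Phi$ of nogoods and $z\in\{0,1\}^\Phi$, let $\mathrm{sol}_\Phi(z)=1$ if the nogoods $\sigma$ with $z_\sigma=0$ have a solution, and $\mathrm{sol}_\Phi(z)=0$ otherwise. Setting a bit to 1 deletes a nogood, so this function is monotone.

**Lemma 4.** *Fix $D\ge2$ and $\eta\in(0,1/2)$. For all sufficiently large $J$ there is a list $\Phi$ of $J^{O(1)}$ nogoods, over $J$ variables with $D$ values each, such that every monotone circuit for $\mathrm{sol}_\Phi$ has at least $\frac14D^{(1-2\eta)J}$ gates.*

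*Proof.* Set
$$R=\lceil J\log D\rceil,\qquad L=4R^2,\qquad s=\Big\lfloor\frac{\eta J}{\log R}\Big\rfloor,\qquad d=\Big\lceil\frac{\ln L+J/s}{\eta}\Big\rceil .$$
For large $J$ we have $2\le s\le R$ and $d=O(\log J)$.

*The list.* Form sets of variables $V_1,\dots,V_L$, each by $d$ independent uniform draws. The probability that some $s$ of them all avoid some set of at least $\eta J$ variables is at most
$$2^JL^se^{-\eta ds}\le(2/e)^J<1 .$$
Fix a choice in which any $s$ of the sets together contain more than $(1-\eta)J$ variables. For each $i$, put all assignments to $V_i$ into $\Phi$, keeping separate copies for different $i$. Then $|\Phi|\le LD^d=J^{O(1)}$.

*Two distributions.* In the *yes-distribution*, choose a total assignment $\omega$ uniformly, and set $z_\sigma=1$ exactly when $\omega$ extends $\sigma$. Then $\omega$ solves the remaining nogoods, so $\mathrm{sol}_\Phi(z)=1$. If $s$ distinct bits are all 1, they belong to distinct indices $i$, and so they determine more than $(1-\eta)J$ values of $\omega$. Thus any $s$ given bits are all 1 with probability at most $D^{-(1-\eta)J}$.

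In the *no-distribution*, each bit is independently 0 with probability $1/(2R)$. Every total assignment extends exactly $L$ members of $\Phi$, so
$$\Pr[\mathrm{sol}_\Phi(z)=1]\le D^J\Big(1-\frac1{2R}\Big)^L\le2^Re^{-2R}<\frac14.\tag{6}$$

*Switching.* Call a monotone DNF *short* if its terms have fewer than $s$ bits. Call a monotone CNF *short* if its clauses have fewer than $R$ bits. We need two facts.

(a) For every short CNF $C$ there is a short DNF $F\le C$ which differs from $C$ with probability at most $D^{-(1-2\eta)J}$ under the yes-distribution.

To see this, grow a tree whose nodes are labelled by sets $W$ of bits, starting from $\emptyset$. If $|W|=s$, stop. Otherwise, if $W$ meets every clause of $C$, stop and add the term $\bigwedge W$ to $F$. Otherwise choose a clause disjoint from $W$, and create a child $W\cup\{u\}$ for each bit $u$ in that clause. Clearly $F\le C$. An input satisfying $C$ can follow bits of value 1 until it reaches a node where we stopped. If it falsifies $F$, that node has depth $s$. There are at most $R^s\le2^{\eta J}\le D^{\eta J}$ such nodes, and the union bound gives (a).

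(b) For every short DNF $F$ there is a short CNF $C\ge F$ which differs from $F$ with probability at most $D^{-J}$ under the no-distribution.

Here we use the dual tree. It stops at depth $R$, adds the clause $\bigvee W$ when a smaller set $W$ meets every term, and otherwise branches on a term disjoint from $W$. If $F(z)=0$ and $C(z)=1$, then all the bits of some node of depth $R$ are 0. This has probability at most $s^R(2R)^{-R}\le2^{-R}\le D^{-J}$.

*Approximation.* Suppose that a monotone circuit with fewer than $\frac14D^{(1-2\eta)J}$ gates computes $\mathrm{sol}_\Phi$. We give each node $g$ a short DNF $F_g$ and a short CNF $C_g$ with $F_g\le C_g$:

- For an input or a constant, both equal $g$.
- For $g=g'\wedge g''$, let $C_g=C_{g'}\wedge C_{g''}$ and obtain $F_g$ from (a).
- For $g=g'\vee g''$, let $F_g=F_{g'}\vee F_{g''}$ and obtain $C_g$ from (b).

If $F_g(z)=C_g(z)$ at all AND gates, induction gives $g(z)\le F_g(z)$ at every node. If $F_g(z)=C_g(z)$ at all OR gates, induction gives $C_g(z)\le g(z)$ at every node.

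Let $o$ be the output node. By (a) and the union bound, some input from the yes-distribution meets the first condition. So $F_o$ is not identically 0, and it has a term of fewer than $s$ bits. Under the no-distribution, this term is true with probability at least $1-s/(2R)\ge1/2$, and then $C_o$ is true too. By (b), the second condition fails with probability less than $1/4$. Hence the circuit outputs 1 with probability more than $1/4$, contradicting (6). ∎

*Proof of Theorem 2.* By (3), we can choose $r$ and $\eta$ so that $D^{(1-2\eta)/b}>3-\varepsilon$. Take $\Phi$ from Lemma 4.

For $z\in\{0,1\}^\Phi$, form a sample with negative examples $\mathcal N_1\cup\mathcal N_2$ and one positive example for each $\sigma\in\Phi$. This example is $e_\sigma$ if $z_\sigma=0$, and $t\mathrel{|\!\sim}t$ if $z_\sigma=1$. The sample sizes are polynomial in $n$ and do not depend on $z$. The default $t\mathrel{|\!\sim}t$ is always covered, so by Lemma 3 the instance is separable exactly when $\mathrm{sol}_\Phi(z)=1$.

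All table entries of $t\mathrel{|\!\sim}t$ equal 1. As a function of $z$, every input of a monotone procedure is therefore a constant or a bit $z_\sigma$. A correct procedure thus becomes a monotone circuit for $\mathrm{sol}_\Phi$, and has at least $\frac14D^{(1-2\eta)J}$ gates. Since $J=n/b-O(1)$, this exceeds $(3-\varepsilon)^n$ for large $n$. ∎

### 4.3 A Conditional Lower Bound for Arbitrary Algorithms

Theorem 2 leaves room for methods which use cancellation. Inclusion–exclusion, for instance, lowers the base from 3 to 2 for many partitioning problems [Björklund et al., 2009]. The next result shows what a similar improvement would entail here.

**Theorem 3.** *Suppose that, for some $\varepsilon\in(0,1)$, separability of $\mathcal T_n$ with clausal defaults can be decided in time $O^*((3-\varepsilon)^n)$. Then, for some $\delta>0$, satisfiability of CNF formulas with $N$ variables and $M$ clauses of arbitrary width can be decided in time $O((2-\delta)^NM^{O(1)})$. This holds even if the algorithm is promised that every separable instance is separable with three levels.*

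*Proof.* Let the running time be $O((3-\varepsilon)^n\ell^{c})$ on inputs of length $\ell$, with $c\ge1$. Write $a=\lfloor\log D\rfloor$. By (3), $b/a\to1/\log3$ as $r\to\infty$. So we can fix $r$, and then $\gamma>0$, such that
$$\rho=(3-\varepsilon)^{b/a}D^{c\gamma}<2 .$$

We first apply the width reduction of Schuler [2005], with $q=\lceil\gamma N\rceil$. Remove tautological clauses and repeated literals. While some clause has more than $q$ literals, select $q$ of them and branch. In one branch, replace the clause by the disjunction of the selected literals. In the other, set them all to false and simplify. The original formula is satisfiable exactly when the formula at some leaf is.

A path has at most $M$ steps of the first kind and at most $N/q\le1/\gamma$ of the second. It is determined by the positions of the latter, so there are at most $(M+N+1)^{1/\gamma}$ leaves. Discard those containing an empty clause.

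Let $J$ be the least even integer with $J\ge N/a$, and put $n=bJ+4$. Divide the Boolean variables into $J$ groups of size at most $a$. Map the $D$ patterns of each block onto the truth assignments of the corresponding group. A clause at a leaf involves at most $q$ groups, so the ways of falsifying it form at most $D^q$ nogoods.

Lemma 3 turns each leaf into an equivalent instance over $\mathcal T_n$ which satisfies the promise. Its length is at most $MD^qN^{O(1)}$, and $n=bN/a+O(1)$. The total time is $\rho^N(M+N)^{O(1)}$. Any $\delta$ with $\rho<2-\delta<2$ will do. ∎

### 4.4 The Role of the Sample

By Theorem 1, base 2 suffices when there are no negative examples. If defaults need not be clausal, one negative example removes this advantage.

**Proposition 1.** *Theorems 2 and 3 also hold for a theory consisting of $n$ atoms and samples with exactly one negative example, provided that defaults may contain arbitrary formulas.*

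*Proof.* It is enough to re-establish Lemma 3. Choose $J$ blocks among the atoms as before. For monotone formulas $F$ and $G$, a set of atoms $X$ supports $\neg G\mathrel{|\!\sim}F$ exactly when the interpretation making just $X$ true satisfies $F\wedge\neg G$. Redefine $e_\sigma$ as $\neg\bigwedge B_\sigma\mathrel{|\!\sim}\bigvee(B_\sigma\setminus A_\sigma)$. Its support condition is again (4).

For $m=r$ and $m=2r$, add the positive example

> no block has more than $m$ true atoms $\mathrel{|\!\sim}$ every block has at least $m$ true atoms.

The only negative example is

> some block has fewer than $2r$ true atoms $\mathrel{|\!\sim}$ some block has more than $r$ true atoms.

For fixed $r$, these formulas have $O(n)$ literals.

A solution $(P,Q)$ gives the separating chain $\emptyset\subset P\subset Q\subset\mathcal T$. Conversely, the two added positive examples force a separating chain to contain traces $P\subset Q$ with $r$ and $2r$ atoms per block. The negative example excludes every trace strictly between them. If a subset of $P$ satisfies (4), then so does $P$, because $P$ never contains $B_\sigma$. If a superset of $Q$ satisfies (4), then so does $Q$, because $Q$ always meets $B_\sigma\setminus A_\sigma$. By (5), $(P,Q)$ is a solution.

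The proofs of both theorems now apply, with any atom in the role of $t$. ∎

Hardness also requires many positive examples. In the *orthogonal vectors problem*, we receive two lists of at most $L$ subsets of a $p$-element set, and ask whether some member of the first is disjoint from some member of the second. For every constant $c$ there is $\kappa>0$ such that the case $p\le c\log L$ is solvable in time $O(L^{2-\kappa})$. This was shown by Abboud et al. [2015] and made deterministic by Chan and Williams [2016].

**Proposition 2.** *For every $c$ there is $\varepsilon>0$ such that separability with $|\mathcal S^+|\le cn$ can be decided in time $O^*((3-\varepsilon)^n+2^v)$. If the orthogonal vectors problem can be solved in time $L^{2-\kappa}p^{O(1)}$ for some fixed $\kappa>0$, then such a bound holds for all samples.*

*Proof.* We may assume $\kappa\le1$. Compute the answer table, and evaluate (1) in $n$ rounds, one for each size of $Y$. In a round, we must mark each $Y$ with $\mathrm{adm}(Y)=1$ for which there is a smaller set $X\subset Y$ with $\mathrm{sep}(X)=1$ and
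$$\{e\in\mathcal S^+:\neg\mathrm{ent}(X,e)\}\cap\{e\in\mathcal S^+:\neg\mathrm{con}(Y,e)\}=\emptyset .$$

Split $\mathcal T$ as evenly as possible into $\mathcal T'$ and $\mathcal T''$. For $U\subseteq\mathcal T'$ and $W\subseteq\mathcal T''$, consider the rectangle
$$\{X:X\cap\mathcal T'\subseteq U,\ X\cap\mathcal T''=W\}\times\{Y:Y\cap\mathcal T'=U,\ Y\cap\mathcal T''\supseteq W\}.$$
These $2^n$ rectangles partition the nested pairs, and their sides have sizes $2^{|U|}$ and $2^{|\mathcal T''\setminus W|}$. For a uniformly random nested pair, both exponents are binomial with mean $n/3+O(1)$. Put $L=2^{\lfloor n/4\rfloor}$. By Hoeffding's inequality, the rectangles with a side smaller than $L$ contain $3^n2^{-\Omega(n)}$ pairs in total. We inspect these pairs directly.

Cut the other rectangles into at most $3^n/L^2$ squares of side $L$. In each square, run the orthogonal vectors algorithm on the eligible sets $X$ and the eligible unmarked sets $Y$. If it succeeds, find a suitable pair by scanning the square, mark its $Y$, and repeat.

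In each round there is one unsuccessful call per square, at total cost $O^*(3^nL^{-\kappa})$. There are at most $2^n$ successful calls, at total cost $O^*(2^nL^2)\le O^*(2^{1.5n})$. All these costs have base below 3. For the first assertion, note that $|\mathcal S^+|\le cn=O(\log L)$. ∎

The first assertion includes the setting of the Z-ranking, where $\mathcal T$ contains one implication for each positive example. The second, together with Theorem 3, places the task of beating base 3 between two standard problems. It is at least as hard as beating base 2 for CNF satisfiability, and no harder than beating exponent 2 for orthogonal vectors.

### 4.5 The Number of SAT Queries

It remains to consider the bound of $O(2^n|\mathcal S|)$ queries. Hansel [1966] showed that a monotone Boolean function of $n$ variables can be identified from at most $\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}$ adaptively chosen values.

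**Proposition 3.** *Let $n\ge2$, and allow formulas of any length. Among deterministic algorithms which access the formulas only by querying entries of the answer table, the optimal worst-case number of queries for deciding separability lies between $|\mathcal S|\binom n{\lfloor n/2\rfloor}$ and $4|\mathcal S|\binom n{\lfloor n/2\rfloor}$. It is therefore $\Theta(2^n|\mathcal S|/\sqrt n)$.*

*Proof.* The functions $\mathrm{ent}(\cdot,e)$ and $\neg\mathrm{con}(\cdot,e)$ are monotone. Hansel's theorem thus recovers the whole table within the upper bound.

For the lower bound, let $\mathcal T$ consist of $n$ atoms and put $h=\lfloor n/2\rfloor$. All examples are positive, with antecedent "at most $h$ atoms are true". The models of the consequent of $e$ form an arbitrary family $\mathcal A_e$ of $h$-element sets. The only entries which depend on these families are $\mathrm{ent}(X,e)=[X\in\mathcal A_e]$ for $|X|=h$. A chain contains at most one $h$-element set, so the instance is separable exactly when the families have a common member.

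An adversary answers each such query with 1, unless it is the last unqueried entry for that set $X$, in which case it answers 0. While any of these $|\mathcal S|\binom nh$ entries is unqueried, both outcomes remain possible. ∎

## 5 Conclusions

We have studied how far the exact parameter learning algorithm of Kuželka, Davis and Schockaert can be improved. Its base can be lowered from 4 to 3. This is optimal for monotone procedures, and it is optimal for all algorithms unless CNF satisfiability of unbounded width can be solved with base below 2. The difficulty is present for a theory of atoms and three Horn rules, where entailment is easy and three levels suffice. It comes from choosing which formulas should be tied, a choice which only non-defaults make necessary.

Our hard instances use long antecedents and two long rules. We leave open whether base 3 is still needed when both the clauses of the theory and the defaults have bounded length.
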